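\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\gra}{gra}
\newcommand{\algbox}[1]{\par\medskip\noindent
\fbox{\begin{minipage}{0.97\linewidth}#1\end{minipage}}\par\medskip}

\begin{document}
\title{A short convergence proof for relative-error\\
inertial-relaxed projective splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the weak convergence theorems of Alves,
Geremia and Marcavillaca for inexact projective splitting with inertia and
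relaxation. Both theorems, one under a summability condition and one under a
condition on the parameters, are obtained by summing a single scalar recursion
once. No energy function is needed. The admissible parameter range is unchanged,
and the assumption that the inertial parameters are nondecreasing is never used.
\end{abstract}

\section{Introduction}\label{sec:int}

Fix $n\geq2$, a weight $\gamma>0$ and real Hilbert spaces $\HH_0,\dots,\HH_n$
with $\HH_n=\HH_0$. We work in the Hilbert space
$\bm{\HH}:=\HH_0\times\dots\times\HH_{n-1}$, whose points
$p=(z,w_1,\dots,w_{n-1})$ have norm given by
$\norm{p}_\gamma^2=\gamma\norm{z}^2+\sum_{i=1}^{n-1}\norm{w_i}^2$.
The problem of interest is the inclusion
\begin{align}\label{eq:mip}
 0\in\sum_{i=1}^n G_i^*T_iG_i(z),\qquad z\in\HH_0,
\end{align}
with the following standing hypotheses:
\begin{itemize}
\item[(A1)] Every $T_i:\HH_i\rightrightarrows\HH_i$ is maximal monotone, and every
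$G_i:\HH_0\to\HH_i$ is linear and bounded.
\item[(A2)] $G_n=I$.
\item[(A3)] Problem \eqref{eq:mip} has a solution.
\end{itemize}
To each $p\in\bm{\HH}$ we attach the extra coordinate
$w_n:=-\sum_{i=1}^{n-1}G_i^*w_i$. The solutions of \eqref{eq:mip} are then the
first components of the points of the nonempty \emph{extended solution set}
\begin{align}\label{eq:S}
 \Sol:=\{p\in\bm{\HH}\;|\;w_i\in T_i(G_iz),\ i=1,\dots,n\}.
\end{align}

\emph{Projective splitting} approaches $\Sol$ by projecting onto half-spaces that
contain it. The method is due to Eckstein and Svaiter \cite{ES}; see
\cite{ACS,JE} for versions with linear operators. Alves, Geremia and Marcavillaca
\cite{AGM} combined it with the inertial step of Alvarez and Attouch \cite{AA}.
Their main results, \cite[Theorems 3.5 and 3.6]{AGM}, give weak convergence
either under a summability condition on the iterates, or for nondecreasing
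inertial parameters whose upper bound is tied to the amount of relaxation.

The analysis of inertia in \cite{AGM}, which follows \cite{AA,AEGM}, has three
stages. First, an energy is shown to decrease; this uses the monotonicity of the
inertial parameters and a study of the roots of a quadratic. Second, since the
energy has no evident sign, a separate recursion bounds it from below, which
makes the steps square summable. Third, a lemma from \cite{AA} on positive parts
shows that the distance to each solution converges. The shortest version of this
argument known to us is that of Maul\'en, Fierro and Peypouquet
\cite[Lemma 2 and Theorem 4]{MFP}, for Krasnoselskii--Mann iterations. It needs
no quadratic, but it retains the three stages. See also \cite{CP,MRV} for later
developments.

Our goal is to prove both theorems of \cite{AGM} without the first two stages.
We add a multiple of the squared step to the increment of the squared distance
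\emph{before} taking positive parts. The resulting quantity satisfies a
first-order recursion, and one summation gives both the square summability of the
steps and the convergence of the distances. This is done in
Section~\ref{sec:spm}. Section~\ref{sec:ps} applies it to projective splitting;
the main result is Theorem~\ref{th:main}. Two textbook facts are proved in the
appendix, and no result of the cited papers is assumed.

\medskip
We write $[t]_+:=\max\{0,t\}$. For vectors $a,b$ and $t\geq0$, expanding the
squares gives
\begin{align}
 \norm{a+t(a-b)}^2&=\norm{a}^2+t\left(\norm{a}^2-\norm{b}^2\right)
   +t(1+t)\norm{a-b}^2,\label{eq:id1}\\
 \norm{a-tb}^2&\geq(1-t)\left(\norm{a}^2-t\norm{b}^2\right),\label{eq:id2}
\end{align}
where the two sides of \eqref{eq:id2} differ by $t\norm{a-b}^2$.

\section{One recursion for the inertial-relaxed separator-projection method}
\label{sec:spm}

Throughout this section, $\Sol$ is any nonempty subset of a real Hilbert space
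$\HH$. The following scheme is \cite[Algorithm 1]{AGM}.

\algbox{
\begin{algorithm}\label{alg:sp}
{\bf Separator-projection with inertia and relaxation}
\end{algorithm}
\begin{itemize}
\item[\bf(0)] The data are $p^{-1}=p^0\in\HH$, $\alpha\in[0,1)$ and
$0<\underline\beta\leq\overline\beta<2$. For $k=0,1,\dots$, perform Steps 1 and 2.
\item[\bf(1)] Pick $\alpha_k\in[0,\alpha]$ and set
$\widehat p^{\,k}=p^k+\alpha_k(p^k-p^{k-1})$.
\item[\bf(2)] Pick $\beta_k\in[\underline\beta,\overline\beta]$ and a continuous
affine function $\varphi_k$, nonpositive on $\Sol$, with $\nabla\varphi_k\neq0$. Set
\begin{align}\label{eq:step}
 p^{k+1}=\widehat p^{\,k}-\beta_k\theta_k\nabla\varphi_k,\qquad
 \theta_k=\frac{[\varphi_k(\widehat p^{\,k})]_+}{\norm{\nabla\varphi_k}^2}.
\end{align}
\end{itemize}}

Convergence will be proved under either one of the following conditions:
\begin{itemize}
\item[(C1)] $\sum_{k=0}^\infty\alpha_k\norm{p^k-p^{k-1}}^2<\infty$.
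\item[(C2)] For some $\overline\alpha\in(\alpha,1)$,
$\displaystyle\ \overline\beta=
\frac{2(\overline\alpha-1)^2}{2(\overline\alpha-1)^2+3\overline\alpha-1}$.
\end{itemize}
Put $\eta:=2/\overline\beta-1>0$ and $\lambda:=(1-\alpha)\eta>0$. The next lemma
contains the recursion on which everything rests.

\begin{lemma}\label{lm:rec}
Let $\{p^k\}$ be produced by \emph{Algorithm~\ref{alg:sp}}, fix $p\in\Sol$, and set
\[
 h_k:=\norm{p^k-p}^2,\qquad d_k:=\norm{p^k-p^{k-1}}^2,\qquad
 u_k:=[h_k-h_{k-1}+\lambda d_k]_+ .
\]
Then $u_0=0$ and
\begin{align}\label{eq:rec}
 u_{k+1}\leq\alpha u_k+(1+\alpha)\alpha_kd_k\qquad\forall k\geq0.
\end{align}
\end{lemma}

\begin{proof}
We have $u_0=0$ because $p^{-1}=p^0$. Let
$v:=\widehat p^{\,k}-p^{k+1}=\beta_k\theta_k\nabla\varphi_k$. Since
$\varphi_k(p)\leq0$,
\[
 \inner{v}{\widehat p^{\,k}-p}
 =\beta_k\theta_k\left(\varphi_k(\widehat p^{\,k})-\varphi_k(p)\right)
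 \geq\beta_k\theta_k\varphi_k(\widehat p^{\,k})=\norm{v}^2/\beta_k .
\]
Expanding $h_{k+1}=\norm{\widehat p^{\,k}-p-v}^2$ therefore gives
$h_{k+1}+\eta\norm{v}^2\leq\norm{\widehat p^{\,k}-p}^2$. By \eqref{eq:id1} and
\eqref{eq:id2} with $t=\alpha_k$, and since
$-v=(p^{k+1}-p^k)-\alpha_k(p^k-p^{k-1})$,
\begin{align*}
 \norm{\widehat p^{\,k}-p}^2&=h_k+\alpha_k(h_k-h_{k-1})+(1+\alpha_k)\alpha_kd_k,\\
 \eta\norm{v}^2&\geq\frac{\lambda}{1-\alpha_k}\norm{v}^2
   \geq\lambda(d_{k+1}-\alpha_kd_k).
\end{align*}
Substituting these two relations, we get
\begin{align*}
 h_{k+1}-h_k+\lambda d_{k+1}
 &\leq\alpha_k(h_k-h_{k-1}+\lambda d_k)+(1+\alpha_k)\alpha_kd_k\\
 &\leq\alpha u_k+(1+\alpha)\alpha_kd_k .
\end{align*}
The last expression is nonnegative, so it also bounds $u_{k+1}$.
\end{proof}

\begin{theorem}[Convergence of Algorithm~\ref{alg:sp}]\label{th:sp}
Under \emph{(C1)} or \emph{(C2)}, the iterates of \emph{Algorithm~\ref{alg:sp}}
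have these properties:
\begin{itemize}
\item[\emph{(a)}] $\sum_k\norm{p^k-p^{k-1}}^2<\infty$, and $\lim_k\norm{p^k-p}$
exists and is finite for each $p\in\Sol$.
\item[\emph{(b)}] $\widehat p^{\,k}-p^k\to0$ and
$[\varphi_k(\widehat p^{\,k})]_+/\norm{\nabla\varphi_k}\to0$.
\item[\emph{(c)}] If $\Sol$ contains all weak cluster points of $\{p^k\}$, then
$p^k\wto p^\infty$ for some $p^\infty\in\Sol$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Fix $p\in\Sol$ and put $\kappa:=(1+\alpha)/(1-\alpha)$. For every $N\geq0$,
\begin{align}\label{eq:key}
 \lambda\sum_{k=0}^Nd_k-h_0\;\leq\;\sum_{k=0}^Nu_k\;\leq\;
 \kappa\sum_{k=0}^N\alpha_kd_k .
\end{align}
The left inequality is the sum of $u_k\geq h_k-h_{k-1}+\lambda d_k$, with
$h_{-1}=h_0$ and $h_N\geq0$. The right one is the sum of \eqref{eq:rec}, with
$\sum_{k=0}^Nu_k\leq\sum_{k=0}^Nu_{k+1}$.

If (C2) holds, then
\[
 \eta=\frac{\overline\alpha(1+\overline\alpha)}{(1-\overline\alpha)^2}
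 >\frac{\alpha(1+\alpha)}{(1-\alpha)^2},
 \qquad\text{that is,}\qquad\lambda>\kappa\alpha .
\]
In this case \eqref{eq:key} gives $(\lambda-\kappa\alpha)\sum_kd_k\leq h_0$, so
(C1) holds too. Under (C1), \eqref{eq:key} shows that $\sum_kd_k$ and $\sum_ku_k$
are finite. The sequence $h_k-\sum_{j\leq k}u_j$ is thus nonincreasing and
bounded below, and so $\{h_k\}$ converges.

(b) We have $\norm{\widehat p^{\,k}-p^k}\leq\sqrt{d_k}\to0$ and, by \eqref{eq:step},
\[
 \underline\beta\,\frac{[\varphi_k(\widehat p^{\,k})]_+}{\norm{\nabla\varphi_k}}
 \leq\norm{p^{k+1}-\widehat p^{\,k}}\leq\sqrt{d_{k+1}}+\sqrt{d_k}\to0 .
\]

(c) This follows from (a) and Opial's lemma (Lemma~\ref{lm:opial}).
\end{proof}

\noindent{\bf Remarks.}
\begin{itemize}
\item[(i)] Theorem~\ref{th:sp} contains \cite[Theorems 2.2 and 2.3]{AGM}.
\item[(ii)] Summing a recursion for positive parts is the idea of Alvarez and
Attouch \cite{AA}, who apply it to $[h_k-h_{k-1}]_+$. The inequalities combined
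in Lemma~\ref{lm:rec} are also standard; compare \cite[Lemma 2.1]{AGM} and
\cite[Lemma 2]{MFP}. In those papers the term in $d_{k+1}$ serves to make an
energy decrease, and it is absent when positive parts are taken. Our change is to
keep it inside the positive part, with a constant coefficient. This produces the
left inequality in \eqref{eq:key}, which replaces the energy argument.
\item[(iii)] Under (C2), $\{\alpha_k\}$ may be any sequence in $[0,\alpha]$. For
instance, the inertia may be reset to zero at arbitrary iterations. Inertial
parameters that fail to be nondecreasing have been treated before, under other
conditions, by Attouch and Cabot \cite{AC} and in \cite{MRV}. A footnote in
\cite{MFP} describes monotonicity as a way to simplify the proof.
\end{itemize}

\section{Convergence of the relative-error projective splitting algorithm}
\label{sec:ps}

We return to problem \eqref{eq:mip} under (A1)--(A3), with $\Sol$ as in
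\eqref{eq:S}. Give $\KK:=\HH_1\times\dots\times\HH_n$ the usual product inner
product, let $T:=T_1\times\dots\times T_n$, and let
$\gra T:=\{(x,y)\,|\,y\in T(x)\}$. Define bounded linear maps
$A,B:\bm{\HH}\to\KK$ by
\[
 Ap:=(G_1z,\dots,G_nz),\qquad Bp:=(w_1,\dots,w_n),
\]
so that $\Sol=\{p\,|\,Bp\in T(Ap)\}$. Their adjoints are
\[
 A^*y=\Big(\gamma^{-1}\sum_{i=1}^nG_i^*y_i,\,0,\dots,0\Big),\qquad
 B^*x=(0,\,x_1-G_1x_n,\dots,x_{n-1}-G_{n-1}x_n).
\]
The definition of $w_n$ says that $A^*B=0$, and hence $B^*A=0$. For
$(x,y)\in\gra T$, set
\[
 \varphi_{x,y}(p):=\inner{Ap-x}{y-Bp}.
\]

\begin{lemma}\label{lm:sep}
\begin{itemize}
\item[\emph{(a)}] Each $\varphi_{x,y}$ is continuous and affine, with
$\nabla\varphi_{x,y}=A^*y+B^*x$.
\item[\emph{(b)}] A point $p$ lies in $\Sol$ if and only if
$\varphi_{x,y}(p)\leq0$ for all $(x,y)\in\gra T$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\inner{Ap}{Bp}=0$, we have
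$\varphi_{x,y}(p)=\inner{p}{A^*y+B^*x}_\gamma-\inner{x}{y}$, which proves (a).
Item (b) is the maximal monotonicity of $T$ (Lemma~\ref{lm:prod}) applied to the
pair $(Ap,Bp)$.
\end{proof}

Here is \cite[Algorithm 2]{AGM}, with its coordinate updates collected into vectors.

\algbox{
\begin{algorithm}\label{alg:ps}
{\bf Projective splitting with inertia, relaxation and relative errors}
\end{algorithm}
\begin{itemize}
\item[\bf(0)] The data are $p^{-1}=p^0\in\bm{\HH}$, $\alpha,\sigma\in[0,1)$ and
$0<\underline\beta\leq\overline\beta<2$. Write $p^k=(z^k,w_1^k,\dots,w_{n-1}^k)$.
For $k=0,1,\dots$, perform Steps 1--4.
\item[\bf(1)] Pick $\alpha_k\in[0,\alpha]$ and set
\[
 \widehat p^{\,k}=(\widehat z^{\,k},\widehat w_1^k,\dots,\widehat w_{n-1}^k)
 =p^k+\alpha_k(p^k-p^{k-1}),\qquad
 \widehat w_n^k=-\sum_{i=1}^{n-1}G_i^*\widehat w_i^k .
\]
\item[\bf(2)] For $i=1,\dots,n$, pick $\rho_i^k>0$ and find $x_i^k,y_i^k,e_i^k$ with
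\begin{align}\label{eq:err}
\begin{cases}
 y_i^k\in T_i(x_i^k),\qquad
 \rho_i^ky_i^k+x_i^k=G_i\widehat z^{\,k}+\rho_i^k\widehat w_i^k+e_i^k,\\[1mm]
 \norm{e_i^k}^2\leq\sigma^2\left(\norm{G_i\widehat z^{\,k}-x_i^k}^2
 +\norm{\rho_i^k(\widehat w_i^k-y_i^k)}^2\right).
\end{cases}
\end{align}
\item[\bf(3)] Form
$g^k=\big(\gamma^{-1}\sum_{i=1}^nG_i^*y_i^k,\;x_1^k-G_1x_n^k,\dots,
x_{n-1}^k-G_{n-1}x_n^k\big)$. Stop if $g^k=0$.
\item[\bf(4)] Pick $\beta_k\in[\underline\beta,\overline\beta]$ and set
\[
 p^{k+1}=\widehat p^{\,k}-\beta_k\theta_kg^k,\qquad
 \theta_k=\frac{\big[\sum_{i=1}^n
 \inner{G_i\widehat z^{\,k}-x_i^k}{y_i^k-\widehat w_i^k}\big]_+}{\norm{g^k}_\gamma^2}.
\]
\end{itemize}}

\noindent{\bf Remarks.}
\begin{itemize}
\item[(i)] If $g^k=0$, then $(x_n^k,y_1^k,\dots,y_{n-1}^k)\in\Sol$ by \eqref{eq:S},
and the problem is solved. As in \cite{AGM}, we consider only runs that do not stop.
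\item[(ii)] Put $x^k:=(x_1^k,\dots,x_n^k)$, $y^k:=(y_1^k,\dots,y_n^k)$ and
$\varphi_k:=\varphi_{x^k,y^k}$. By Lemma~\ref{lm:sep}, $\varphi_k\leq0$ on $\Sol$
and $\nabla\varphi_k=g^k\neq0$. The sum in Step 4 is
$\varphi_k(\widehat p^{\,k})$. Thus Algorithm~\ref{alg:ps} is an instance of
Algorithm~\ref{alg:sp} in $(\bm{\HH},\norm{\cdot}_\gamma)$.
\end{itemize}

\begin{theorem}[Convergence of Algorithm~\ref{alg:ps}]\label{th:main}
Take an infinite run of \emph{Algorithm~\ref{alg:ps}} in which
$0<\underline\rho\leq\rho_i^k\leq\overline\rho<\infty$ for all $i$ and $k$. Suppose
that \emph{(C1)} holds in the norm $\norm{\cdot}_\gamma$, or that \emph{(C2)} holds.
Then $\{p^k\}$ converges weakly to a point
$p^\infty=(z^\infty,w_1^\infty,\dots,w_{n-1}^\infty)\in\Sol$. Moreover,
\[
 x_i^k\wto G_iz^\infty\quad\text{and}\quad y_i^k\wto w_i^\infty\qquad(i=1,\dots,n),
\]
where $w_n^\infty:=-\sum_{i=1}^{n-1}G_i^*w_i^\infty$.
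\end{theorem}

\begin{proof}
By Remark (ii) above, Theorem~\ref{th:sp} applies. We first show that the residuals
\[
 a^k:=A\widehat p^{\,k}-x^k,\qquad b^k:=y^k-B\widehat p^{\,k}
\]
tend to zero. Let $r_k:=(\norm{a^k}^2+\norm{b^k}^2)^{1/2}$. In \eqref{eq:err} we have
$e_i^k=\rho_i^kb_i^k-a_i^k$, so the error criterion reads
\[
 2\rho_i^k\inner{a_i^k}{b_i^k}\geq
 (1-\sigma^2)\left(\norm{a_i^k}^2+\norm{\rho_i^kb_i^k}^2\right).
\]
Divide by $2\rho_i^k$ and sum over $i$ to obtain
\[
 \varphi_k(\widehat p^{\,k})=\inner{a^k}{b^k}\geq c\,r_k^2,\qquad
 c:=\tfrac12(1-\sigma^2)\min\{\underline\rho,1/\overline\rho\}>0.
\]
Since $A^*B=0$ and $B^*A=0$, we also have $\nabla\varphi_k=A^*b^k-B^*a^k$. Hence
$0<\norm{\nabla\varphi_k}_\gamma\leq Lr_k$ with $L:=\norm{A}+\norm{B}$, and
Theorem~\ref{th:sp}(b) gives
\[
 r_k\leq\frac{L}{c}\,
 \frac{\varphi_k(\widehat p^{\,k})}{\norm{\nabla\varphi_k}_\gamma}\to0 .
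\]

Now fix $(x,y)\in\gra T$. By Theorem~\ref{th:sp}(a),(b), $\{\widehat p^{\,k}\}$ is
bounded, and therefore so are $\{x^k\}$ and $\{y^k\}$. The monotonicity of $T$ yields
\[
 \varphi_{x,y}(\widehat p^{\,k})=\inner{x^k-x+a^k}{y-y^k+b^k}
 =-\inner{x^k-x}{y^k-y}+o(1)\leq o(1).
\]
Let $q$ be a weak cluster point of $\{p^k\}$. It is also one of
$\{\widehat p^{\,k}\}$, because $\widehat p^{\,k}-p^k\to0$. A continuous affine
function is weakly continuous, so $\varphi_{x,y}(q)\leq0$. As $(x,y)$ was
arbitrary, Lemma~\ref{lm:sep}(b) gives $q\in\Sol$.

Theorem~\ref{th:sp}(c) now shows that $p^k\wto p^\infty\in\Sol$. Finally,
$x^k=A\widehat p^{\,k}-a^k\wto Ap^\infty$ and
$y^k=B\widehat p^{\,k}+b^k\wto Bp^\infty$.
\end{proof}

\noindent{\bf Remarks.}
\begin{itemize}
\item[(i)] Under (C1), Theorem~\ref{th:main} is \cite[Theorem 3.5]{AGM}. Under
(C2), it is \cite[Theorem 3.6]{AGM} with the hypothesis $\alpha_k\leq\alpha_{k+1}$
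removed.
\item[(ii)] The ideas of this section are not new, although the maps $A$ and $B$
shorten the computations. The separators come from \cite{ES,ACS,JE}, and their
description of $\Sol$ as an intersection of half-spaces from \cite{ACS}. The two
bounds involving $r_k$ are those of \cite[Lemma 3.3]{AGM}. The passage to weak
limits is Minty's classical device of testing against a fixed point of the graph.
It takes the place of \cite[Proposition 2.4]{ACS}, which is quoted in \cite{AGM};
see also Bauschke's product-space argument \cite{Bau}. Other operator
formulations of projective splitting, without inertia, are given in \cite{Bui,Gis}.
\end{itemize}

\appendix
\section{Auxiliary results}

Both lemmas below are classical. We include their proofs for completeness.

\begin{lemma}[Opial \cite{Op}]\label{lm:opial}
Let $\Sol$ be a nonempty subset of a real Hilbert space. Suppose that
$\{\norm{p^k-p}\}$ converges for each $p\in\Sol$, and that $\Sol$ contains all weak
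cluster points of $\{p^k\}$. Then $\{p^k\}$ has a weak limit in $\Sol$.
\end{lemma}

\begin{proof}
The sequence is bounded, so it suffices to show that any two weak cluster points
$q,q'$ coincide. The numbers
$2\inner{p^k}{q-q'}=\norm{p^k-q'}^2-\norm{p^k-q}^2+\norm{q}^2-\norm{q'}^2$
converge. Passing to the two subsequences gives
$\inner{q}{q-q'}=\inner{q'}{q-q'}$, that is, $q=q'$.
\end{proof}

\begin{lemma}\label{lm:prod}
Let $T=T_1\times\dots\times T_n$, with each $T_i$ maximal monotone, and let
$s,t\in\KK$. Then $t\in T(s)$ if and only if $\inner{s-x}{t-y}\geq0$ for all
$(x,y)\in\gra T$.
\end{lemma}

\begin{proof}
Let $m_i:=\inf\{\inner{s_i-x_i}{t_i-y_i}\,|\,y_i\in T_i(x_i)\}$. If
$t_i\in T_i(s_i)$, then $m_i=0$ by monotonicity. Otherwise $m_i\in[-\infty,0)$ by
maximality. The infimum of $\inner{s-x}{t-y}$ over $\gra T$ is $\sum_im_i$, and it
is nonnegative exactly when every $m_i$ is zero.
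\end{proof}

\end{document}
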